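\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\calI}{\mathcal{I}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\bfX}{\mathbf{X}}
\newcommand{\bfY}{\mathbf{Y}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfb}{\mathbf{b}}
\newcommand{\bfc}{\mathbf{c}}
\newcommand{\bfd}{\mathbf{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\begin{document}
\title{Stability of skill-based queues with waiting time thresholds:\\ a short coupling proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study First--Come--First--Served skill-based queues with Poisson arrivals and exponential,
server dependent service times, in which each compatibility line opens to a customer after a
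finite deterministic waiting time. Van Kempen, Anton, and Sloothaak proved that such thresholds
leave the stability region unchanged, provided that no server has more than one threshold line.
We give an elementary proof of their theorem that does not need this proviso. It rests on one
sample path inclusion: every customer who is still waiting beyond the largest threshold is also
present in a matching queue that receives the same arrivals with a fixed delay. The matching queue
is a countable Markov chain with a known product form, which we verify in a few lines.
No Lyapunov function, extended generator, or petite set is used.
\end{abstract}

\section{Introduction}
A service system with several skills has to decide how long a customer should wait for a
well-suited server before a less suitable one may step in. Waiting time thresholds make this
decision line by line: a server may take a customer only after that customer has waited for a
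prescribed time, and it chooses among such customers in First--Come--First--Served (FCFS) order.
Servers can then be idle while compatible customers wait, which raises the question whether
capacity is lost.

Van Kempen, Anton, and Sloothaak~\cite{KAS} showed that it is not. For Poisson arrivals and
exponential, server dependent service times, they proved that the stability region is that of the
FCFS system without thresholds~\cite{AW}, under the assumption that every server has at most one
threshold line. They left the removal of this assumption open. We give a shorter proof of their
theorem, which applies to any number of threshold lines per server.

Three lines of earlier work are relevant. The first is the analysis of First--in--Line (FIL)
waiting times, see for example~\cite{KNN}. In~\cite{KAS}, these are described by a Piecewise
Deterministic Markov Process (PDMP)~\cite{Davis}. The proof there constructs a weighted quadratic
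function that meets the boundary condition of the extended generator, estimates its drift, shows
that bounded sets are petite, and applies a Foster--Lyapunov criterion for general state
spaces~\cite{MT}. The assumption on the threshold lines comes from the boundary condition.
We know of no other proof of the theorem.

The second concerns product forms. In the FCFS matching queue of Adan, Kleiner, Righter, and
Weiss~\cite{AKRW}, servers arrive in Poisson streams and leave at once, taking along the oldest
compatible customer if there is one. This is the same Markov chain as the redundancy model of
Gardner et al.~\cite{Gardner}, and it is an order independent queue in the sense of Berezner,
Kriel, and Krzesinski~\cite{BKK}. Its stationary distribution and stability region are known;
see also~\cite{BC,GR}.

The third is coupling. For the $N$-model without thresholds, \cite[Thm.~4.1]{AKRW} compares the
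total numbers of customers in the FCFS system and in the redundancy model, by driving both with
the same Poisson processes. Related monotonicity properties of FCFS matching appear
in~\cite{ABMW}. The idea of bounding the threshold system by one in which customers are first
delayed is discussed in the introduction of~\cite{KAS}. It is set aside there, because the two
systems may send the same customer to different servers.

We keep the delay and change what is compared. The delayed customers enter a matching queue, and
we only ask whether a customer is still waiting, not where it is served. Once a customer has waited
beyond the largest threshold, all its compatible servers are busy. Each of their service
completions then acts on the waiting customers just like an arriving server in the matching queue.

Our contribution is the resulting inclusion (Lemma~\ref{lem:inclusion}) and the proof of the
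stability theorem that follows from it. The product form (Lemma~\ref{lem:product}) is not new.
We include its proof, so that the argument relies only on textbook facts about Markov and Poisson
processes.

Section~\ref{sec:model} defines the two systems, and Section~\ref{sec:stab} states the theorem and
the two lemmas. Section~\ref{sec:example} follows the coupling in the $N$-model, and
Section~\ref{sec:assumption} discusses its scope. All proofs are in Appendix~\ref{app:proofs}.

\section{Model and matching queue formulation}
\label{sec:model}
We use the model of~\cite{KAS}. There are finite sets $\calI$ of customer types and $\calJ$ of
servers, and a set $\calL\subseteq\calI\times\calJ$ of compatibility lines. Type~$i$ has Poisson
arrivals of rate $\lambda_i>0$, and server~$j$ has exponential service times of rate $\mu_j>0$,
all independent. Each line $(ij)\in\calL$ carries a threshold $\tau_{ij}\in[0,\infty)$, and is
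called a threshold line if $\tau_{ij}>0$. We write $\tau$ for the largest threshold.

A customer is \emph{waiting} from its arrival until its service starts. A waiting type-$i$ customer
is \emph{eligible} for server~$j$ if $(ij)\in\calL$ and it has waited at least $\tau_{ij}$.
Customers are ordered from oldest to youngest by arrival time. Equal arrival times, which can occur
only in the initial state, are ordered by type index. Whenever some waiting customer is eligible
for an idle server, the oldest such customer starts service, at the idle server of lowest index
for which it is eligible. The policy thus has the following two properties.
\begin{itemize}
    \item[(P1)] No server stays idle while a customer who is eligible for it waits.
    \item[(P2)] A server that completes a service takes the oldest waiting customer who is eligible
    for it, if there is one.
\end{itemize}

For $\calA\subseteq\calI$, let $\calS(\calA)$ be the set of servers compatible with at least one
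type in $\calA$, and put
\[
    \lambda(\calA):=\sum_{i\in\calA}\lambda_i,
    \qquad
    \mu(\calA):=\sum_{j\in\calS(\calA)}\mu_j .
\]

\subsection{FIL waiting time process}
Let $W_i(t)$ be the time that the oldest waiting type-$i$ customer has waited at time~$t$, with
$W_i(t)=0$ if there is no such customer. The process $\bfX(t)$ takes values
$\bfx=(\mathbf{q},\mathbf{s},\mathbf{w})$, where $q_i\in\{+,-\}$ tells whether queue~$i$ is
non-empty, $s_j\in\{1,0\}$ tells whether server~$j$ is busy, and $w_i$ is the value of $W_i(t)$.
Its state space $E$ consists of the states that respect~(P1). Paths are right-continuous.
We write $\bfx_0$ for the state with all queues empty and all servers idle.

We build $\bfX(t)$ from independent Poisson processes: $N_i$ of rate $\lambda_i$ on $\mathbb{R}$
for each type~$i$, and a \emph{clock} of rate $\mu_j$ on $(0,\infty)$ for each server~$j$.
Type-$i$ customers arrive at the points of $N_i$ in $(0,\infty)$. When clock~$j$ rings, server~$j$
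completes its service if it is busy. To start from $\bfx\in E$, we place in each queue with $q_i=+$
one customer with arrival time $-w_i$, followed by one customer for each point of $N_i$ in
$(-w_i,0]$. We discard the null event on which a ring coincides with another ring, with an arrival
time, or with an arrival time plus a threshold.

This construction gives the PDMP of~\cite{KAS}. Indeed, each type starts service in order of
arrival, so the gap $\xi$ between the arrival of a FIL customer and that of its successor need not
be revealed until the former starts service. At that moment $\xi$ is a fresh exponential variable of
rate $\lambda_i$, and $w_i$ jumps to $(w_i-\xi)^+$. If $\xi>w_i$, then the queue empties and the
time to its next arrival is again exponential. In particular, $\bfX(t)$ is a strong Markov
process~\cite{Davis}.

\subsection{Delayed matching queue}
On the same probability space we maintain, for $t\geq\tau$, a \emph{list} of copies of customers,
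ordered from oldest to youngest.
\begin{itemize}
    \item At time $\tau$, the list holds a copy of each customer who was waiting at time $0$.
    \item If a customer arrives at time $a>0$, then its copy is appended at time $a+\tau$, whether
    or not the customer is still waiting.
    \item When clock~$j$ rings after time $\tau$, the oldest copy compatible with server~$j$ is
    deleted. If there is none, the list is unchanged.
\end{itemize}
Let $\bfY(t)$ be the word formed by the types on the list. We write $\varnothing$ for the empty
word, $|\bfc|$ for the length of a word $\bfc$, and $\mu(\bfc)$ for the value of $\mu$ at the set
of letters of $\bfc$. Juxtaposition denotes concatenation.

The inputs of the list after time $\tau$, namely the delayed arrivals and the rings, are
independent Poisson processes that are also independent of $\bfY(\tau)$. Hence
$(\bfY(t))_{t\geq\tau}$ is a countable Markov chain with bounded rates. It is the FCFS matching
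queue of~\cite{AKRW}, with moves
\begin{equation}
    \label{eq:rates}
    \bfc\to\bfc i \ \text{ at rate } \lambda_i,
    \qquad
    \bfb i\bfd\to\bfb\bfd \ \text{ at rate } \mu(\bfb i)-\mu(\bfb).
\end{equation}
The second rate is that of the servers compatible with $i$ but with no letter of $\bfb$.
The total deletion rate in state $\bfc$ is $\mu(\bfc)$.

\section{Stability conditions}
\label{sec:stab}
The conditions in question are
\begin{equation}
    \label{eq:stab}
    \lambda(\calA)<\mu(\calA)
    \qquad\text{for all non-empty } \calA\subseteq\calI .
\end{equation}
Positive recurrence of $\bfX(t)$ is meant in the sense of Harris~\cite{MT}: there is a stationary
distribution, and there is a non-zero $\sigma$-finite measure such that, from every initial state,
the process almost surely spends infinite time in each set of positive measure.

\begin{theorem}
\label{thm:stab}
In the model of Section~\ref{sec:model}, with any number of threshold lines per server, $\bfX(t)$
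is positive recurrent if and only if~\eqref{eq:stab} holds. Moreover, under~\eqref{eq:stab} the
mean time to reach $\bfx_0$ is finite from every initial state, whereas no stationary distribution
exists if~\eqref{eq:stab} fails.
\end{theorem}

The equivalence is \cite[Thm.~1]{KAS} when each server has at most one threshold line.
The proof, given in Appendix~\ref{app:thm}, uses two lemmas. Call a customer \emph{overdue} at
time~$t$ if it arrived at or before $t-\tau$ and is still waiting at time~$t$. The first lemma
holds for all arrival and service rates, and is proved in Appendix~\ref{app:inclusion}.

\begin{lemma}
\label{lem:inclusion}
Almost surely, for all $t\geq\tau$, every customer who is overdue at time $t$ has its copy on the
list at time $t$.
\end{lemma}

The second lemma is known~\cite[Thm.~2.5]{AKRW}. In Appendix~\ref{app:product} we prove it by
checking the balance equations and summing geometric series.

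\begin{lemma}
\label{lem:product}
If~\eqref{eq:stab} holds, then $\bfY(t)$ is irreducible and positive recurrent.
\end{lemma}

Sufficiency now follows quickly. By Lemma~\ref{lem:product}, the list empties again and again, at
intervals of finite mean. Each time, with a fixed positive probability, all clocks ring within one
time unit and the list stays empty for $\tau+1$ time units. By Lemma~\ref{lem:inclusion}, the
original system then becomes empty, and it regenerates. For necessity we compare the number of
arrivals with the number of rings by the central limit theorem, which also covers equality
in~\eqref{eq:stab}.

\section{Illustrative example: the $N$-model}
\label{sec:example}
Take $\calI=\calJ=\{1,2\}$ and $\calL=\{(11),(12),(22)\}$, with $\tau_{12}=\tau$ and
$\tau_{11}=\tau_{22}=0$. Table~\ref{tab:N} shows a path with $\tau=3$ that starts from the empty
system. Type-1 customers $u_1$ and $u_2$ arrive at times $1$ and $2$, and a type-2 customer $v$
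arrives at time $3$. The first ring is at time $7$.

\begin{table}[h]
\centering
\begin{tabular}{c|l|c|c|l|l}
time & event & server 1 & server 2 & waiting & list \\ \hline
3 & $v$ arrives            & $u_1$ & $v$   & $u_2$           & empty \\
4 & copy of $u_1$ appended & $u_1$ & $v$   & $u_2$           & $u_1$ \\
5 & copy of $u_2$ appended & $u_1$ & $v$   & $u_2$ (overdue) & $u_1,u_2$ \\
6 & copy of $v$ appended   & $u_1$ & $v$   & $u_2$ (overdue) & $u_1,u_2,v$ \\
7 & clock 2 rings          & $u_1$ & $u_2$ & none            & $u_2,v$ \\
8 & clock 1 rings          & idle  & $u_2$ & none            & $v$ \\
9 & clock 2 rings          & idle  & idle  & none            & empty
\end{tabular}
\caption{The $N$-model and its list, just after each event.}
\label{tab:N}
\end{table}

Customers $u_1$ and $u_2$ are served by servers 1 and 2, while their copies are deleted by clocks
2 and 1. The disagreement in routing noted in~\cite{KAS} therefore does occur. It is harmless,
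since we only need that no copy is deleted before its customer starts service.

The inclusion also gives a bound. Assume~\eqref{eq:stab}, start $\bfX(t)$ in stationarity, and let
$t\to\infty$ in Lemma~\ref{lem:inclusion}. The stationary probability that nobody is overdue is
then at least $\lim_{t\to\infty}\Prob(\bfY(t)=\varnothing)=1/G$, with $G$ as in~\eqref{eq:G} below.
For the $N$-model this gives, for every value of $\tau$,
\[
    \Prob(W_1\leq\tau,\ W_2\leq\tau)
    \geq
    \Bigl(1-\frac{\lambda_2}{\mu_2}\Bigr)
    \Bigl(1-\frac{\lambda_1}{\mu_1+\mu_2-\lambda_2}\Bigr).
\]

\section{Removal of the threshold assumption}
\label{sec:assumption}
In~\cite{KAS}, each threshold line imposes equations on the weights of the Lyapunov function, and
two such lines at one server impose conflicting equations. Our proof places no condition on what
happens when a threshold is reached. At such an instant a customer may start service, and this can
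only shrink the set of overdue customers. The list depends on the thresholds through their maximum
alone, so their number and position play no role.

\subsection{Other extensions}
Lemma~\ref{lem:inclusion} uses only (P1) and (P2), so it remains true for any rule that chooses
among idle servers. Two other variants proposed in~\cite{KAS} are not covered. With service rates
that depend on the customer type, a server is no longer described by a single Poisson clock.
With priorities among overdue customers, (P2) fails. We make no claim about either variant.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:stab}}
\label{app:thm}

\begin{proof}[Proof of sufficiency]
Assume~\eqref{eq:stab} and fix an initial state $\bfx\in E$. A \emph{cycle} of $\bfY$ runs from one
entrance into $\varnothing$ to the next, where time $\tau$ counts as an entrance if
$\bfY(\tau)=\varnothing$. By Lemma~\ref{lem:product}, the mean cycle length $m$ is finite.

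\emph{The first cycle starts in finite mean time.}
Let $h(\bfc)$ be the mean time for $\bfY$ to reach $\varnothing$ from $\bfc$, and let
$\delta:=\min_i\lambda_i/(\lambda(\calI)+\mu(\calI))$. With probability at least $\delta^{|\bfc|}$,
the first $|\bfc|$ jumps of a cycle append the letters of $\bfc$ in order. Hence
$\delta^{|\bfc|}h(\bfc)\leq m$. The length of $\bfY(\tau)$ is at most $|\calI|$ plus a Poisson
variable, and so
$\E_\bfx\, h(\bfY(\tau))\leq m\,\E_\bfx\,\delta^{-|\bfY(\tau)|}<\infty$.

\emph{The system empties in finite mean time.}
Call a cycle that starts at time $t$ \emph{good} if no copy is appended during $(t,t+\tau+1]$ and
every clock rings during $(t,t+1]$. In that case no customer arrives during $(t-\tau,t+1]$.
Any customer waiting at time $t$ would thus be overdue, which Lemma~\ref{lem:inclusion} excludes
because the list is empty. So no service starts during $(t,t+1]$, and since every clock rings,
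$\bfX(t+1)=\bfx_0$. Hence $\bfX$ visits $\bfx_0$ during every good cycle.

Whether a cycle is good is determined by the inputs of the list during that cycle. By the strong
Markov property of these inputs, the pairs formed by the length of a cycle and the indicator that
it is good are i.i.d., and a cycle is good with probability
\[
    p:=e^{-\lambda(\calI)(\tau+1)}\prod_{j\in\calJ}\bigl(1-e^{-\mu_j}\bigr)>0 .
\]
By Wald's identity, the cycles up to and including the first good one have mean total length $m/p$.
The hitting time $T$ of $\bfx_0$ therefore satisfies
\begin{equation}
    \label{eq:hit}
    \E_\bfx T\leq\tau+\E_\bfx\, h(\bfY(\tau))+m/p<\infty .
\end{equation}

\emph{Regeneration.}
The process stays in $\bfx_0$ for an exponential time and then jumps to one of at most $|\calI|$
states. By~\eqref{eq:hit}, the time $R$ to leave $\bfx_0$ and return has finite mean, and from
every initial state the total time spent in $\bfx_0$ is almost surely infinite. This is Harris
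recurrence with respect to the Dirac measure at $\bfx_0$. Finally, the usual cycle measure
\[
    \nu(B):=\E_{\bfx_0}\int_0^R\ind{\bfX(t)\in B}\,\mathrm{d}t
\]
is finite and invariant. Indeed, running the process for a time $s$ from $\nu$ replaces the range
of integration by $[s,R+s]$, and the integrals over $[0,s]$ and $[R,R+s]$ have the same mean.
Thus $\nu/\E_{\bfx_0}R$ is a stationary distribution.
\end{proof}

\begin{proof}[Proof of necessity]
Let $\calA\neq\emptyset$ satisfy $\lambda(\calA)\geq\mu(\calA)$, and fix $r>0$. For $t>r$, let
$Z(t)$ be the number of arrivals with types in $\calA$ during $(0,t-r]$, minus the number of rings
of the clocks in $\calS(\calA)$ during $(0,t]$. If $\max_iW_i(t)<r$, then all these arrivals have
started service by time $t$, at servers in $\calS(\calA)$. The clock of a server rings between any
two of its service starts, so $Z(t)\leq|\calJ|$ in that case.

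The variable $Z(t)$ is a difference of independent Poisson variables. Its mean is at least
$-\lambda(\calA)r$ and its variance tends to infinity. By the central limit theorem, for any
initial distribution,
\[
    \limsup_{t\to\infty}\Prob\bigl(\max_iW_i(t)<r\bigr)
    \leq
    \limsup_{t\to\infty}\Prob\bigl(Z(t)\leq|\calJ|\bigr)
    \leq\tfrac12 .
\]
A stationary distribution would thus give mass at most $1/2$ to $\{\max_iw_i<r\}$ for every $r$.
This is impossible, because these sets increase to $E$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:inclusion}}
\label{app:inclusion}

\begin{proof}
The copy of a customer who is overdue at time $t\geq\tau$ has been put on the list by time $t$.
So it suffices to show that no ring deletes the copy of a customer who is still waiting after that
ring.

Suppose otherwise. Since bounded intervals contain finitely many rings, there is a first ring that
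does so. Say that it is a ring of clock~$j$ at time $t$, and that it deletes the copy of
customer~$u$. Then $u$ is compatible with $j$ and arrived before $t-\tau$, so $u$ is eligible for
$j$ just before $t$. By~(P1), server~$j$ is busy, and hence it completes a service at time $t$.
As $u$ keeps waiting, (P2) shows that the server takes a customer $v$ who is older than $u$.

The copy of $v$ was put on the list no later than that of $u$. No earlier ring deleted it, because
$v$ waited until time $t$ and we chose the first offending ring. Just before $t$, the list therefore
holds a copy that is compatible with $j$ and older than the copy of $u$. This contradicts the
deletion rule.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:product}}
\label{app:product}

We use the following standard fact: an irreducible continuous-time Markov chain on a countable set,
with bounded rates, is positive recurrent if its balance equations have a positive summable
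solution~\cite[Thms.~2.7.1 and~3.5.3]{Norris}. The calculation below is the usual one for order
independent queues~\cite{BKK}; see also~\cite[Thm.~3.3]{GR}.

\begin{proof}
By~\eqref{eq:stab}, every type has a compatible server. Hence every word leads to $\varnothing$ by
deletions. Every word is also reached from $\varnothing$ by appending its letters, so the chain is
irreducible. Define
\begin{equation}
    \label{eq:pi}
    \pi(\varnothing):=1,
    \qquad
    \pi(\bfc i):=\pi(\bfc)\,\frac{\lambda_i}{\mu(\bfc i)} .
\end{equation}

\emph{Balance.}
By~\eqref{eq:pi}, the flow into a word by appending its last letter equals the flow out of it by
deletions. Both flows are zero for $\varnothing$. By~\eqref{eq:rates}, the flow into $\bfc$ by
deletion of a letter $i$ is
\[
    D_i(\bfc):=\sum_{\bfb\bfd=\bfc}\pi(\bfb i\bfd)\bigl(\mu(\bfb i)-\mu(\bfb)\bigr),
\]
where the sum runs over the $|\bfc|+1$ ways to cut $\bfc$ in two. It remains to show that
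$D_i(\bfc)=\lambda_i\pi(\bfc)$, which is the flow out of $\bfc$ by appending $i$. For
$\bfc=\varnothing$ this is~\eqref{eq:pi}. Suppose that it holds for $\bfc$, and let $k\in\calI$.
In $D_i(\bfc k)$ we separate the cut with $\bfd=\varnothing$ from the others. Since $\mu$ does not
depend on the order of the letters,
\[
    D_i(\bfc k)
    =\frac{\lambda_k}{\mu(\bfc ki)}\,D_i(\bfc)
    +\frac{\lambda_i\pi(\bfc k)}{\mu(\bfc ki)}\bigl(\mu(\bfc ki)-\mu(\bfc k)\bigr)
    =\lambda_i\pi(\bfc k).
\]
The last step uses
$\lambda_kD_i(\bfc)=\lambda_i\lambda_k\pi(\bfc)=\lambda_i\mu(\bfc k)\pi(\bfc k)$.
By induction, $\pi$ solves the balance equations.

\emph{Summability.}
Group the words by the sequence $i_1,\dots,i_n$ of their distinct letters, in order of first
appearance, and put $\calA_k:=\{i_1,\dots,i_k\}$. Each word in the group has a unique expression
$i_1\bfb_1i_2\bfb_2\cdots i_n\bfb_n$, where $\bfb_k$ is an arbitrary word over $\calA_k$.
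By~\eqref{eq:pi} and~\eqref{eq:stab}, the group has total weight
\[
    \prod_{k=1}^n\frac{\lambda_{i_k}}{\mu(\calA_k)}
    \sum_{\ell\geq0}\Bigl(\frac{\lambda(\calA_k)}{\mu(\calA_k)}\Bigr)^{\ell}
    =\prod_{k=1}^n\frac{\lambda_{i_k}}{\mu(\calA_k)-\lambda(\calA_k)} .
\]
There are finitely many groups, and therefore
\begin{equation}
    \label{eq:G}
    G:=\sum_{\bfc}\pi(\bfc)
    =\sum_{n=0}^{|\calI|}\ \sum_{\substack{i_1,\dots,i_n\in\calI\\ \text{distinct}}}\
    \prod_{k=1}^n\frac{\lambda_{i_k}}{\mu(\calA_k)-\lambda(\calA_k)}<\infty .
\end{equation}
Hence $\bfY(t)$ is positive recurrent, with stationary distribution $\pi/G$.
\end{proof}

\end{document}
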